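# Lower bounds on the accuracy of the joint bidiagonalization process with reorthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiorthogonal Lanczos vectors are known to make the joint bidiagonalization (JBD) process accurate if the leading square block of its lower bidiagonal matrix $B_k$ has an inverse of modest norm. We show what can happen without this hypothesis, for the standard recurrence with Ritz values taken from $B_k$. Our examples are pairs of well conditioned $(n+1)\times n$ matrices, and the results cover every strategy that maintains semiorthogonality, including full reorthogonalization.

Suppose first that each step may commit an arbitrary error of norm at most $\epsilon$. Then the largest Ritz value can be steered to any value between a fixed upper bound for the spectrum and 1, which represents an infinite generalized singular value. Moreover, for every $\theta\in(0,1)$ there are pairs, with $n$ of order $\log(1/\epsilon)$, for which the worst-case attainable accuracy of a well separated largest value is of order exactly $\epsilon^\theta$.

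Spurious values also arise from actual rounding errors. Given $K\ge1$ and a sufficiently small unit roundoff $\mathbf u$, we construct a floating-point pair on which a Ritz value appears at distance $\Omega(1/K)$ from the spectrum. This holds for every semiorthogonal implementation that has local errors at most $K\mathbf u$ and rounds the two terms of the recurrence before subtracting them.

## 1 Introduction

The JBD process approximates extreme generalized singular values of a large pair $\{A,L\}$ with $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$. It is due to Zha [16], and we study the form given by Kilmer, Hansen and Español [9]. Let the stacked matrix have full column rank and the compact QR factorization

$$\begin{pmatrix}A\\ L\end{pmatrix}=QR=\begin{pmatrix}Q_A\\ Q_L\end{pmatrix}R. \tag{1.1}$$

The singular values $c_1\ge c_2\ge\cdots$ of $Q_A$ determine the generalized singular values $c_i/(1-c_i^2)^{1/2}$. In $k$ steps the process builds a lower bidiagonal matrix $B_k\in\mathbb R^{(k+1)\times k}$ with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. Its singular values, the Ritz values, approximate the $c_i$. We write $\underline B_k$ for the transpose of its leading $k\times k$ block.

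In exact arithmetic $B_k$ is the matrix produced by the Lanczos bidiagonalization of $Q_A$. For Lanczos processes on a single matrix, reorthogonalization controls the effect of rounding errors [1, 11], and Simon [13] showed that semiorthogonality is enough. Jia and Li [7] extended Simon's theory to the JBD process and based a partial reorthogonalization algorithm on it. They conclude that no ghosts occur and that the Ritz values from $B_k$ reach an accuracy near the roundoff unit. Their standing hypothesis is $\|\underline B_k^{-1}\|=O(1)$, and Remark 2.1 of [7] argues that it can be secured by placing a well conditioned matrix first in the pair.

It has since been pointed out that $\|\underline B_k^{-1}\|$ may grow when $Q_A$ lacks full row rank [8, 3]. The known error bounds, which contain the factor $\|\underline B_k^{-1}\|\epsilon$, then give no information, and Fang and Jia [3] warn that the stopping criteria may become unreliable. Other work treats inexact inner solves without rounding errors [10] and convergence in exact arithmetic [4]. A growing upper bound does not show that the Ritz values are wrong, however. The same growth occurs in the Lanczos bidiagonalization of $Q_A$, where it does no harm. We know of no earlier lower bound for the JBD process.

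We prove three, each valid for every strategy that maintains semiorthogonality. The first two concern worst-case local errors of norm at most $\epsilon$.

1. For a pair with condition numbers as close to 1 as desired, the largest Ritz value can be steered to any value between a fixed upper bound for the $c_i$ and 1 (Theorem 4.1). Under full reorthogonalization one error in one entry of one vector suffices, and the residual estimate signals convergence.
2. For every $\theta\in(0,1)$ there are well conditioned pairs on which the worst-case attainable accuracy for a well separated $c_1$ is of order $\epsilon^\theta$ (Theorem 4.2). The upper and lower bounds match.
3. For sufficiently high precision, a fixed floating-point pair forces a spurious Ritz value in every implementation satisfying Definition 5.1 (Theorem 5.1).

Thus the hypothesis of [7] cannot be replaced by bounds on condition numbers and gaps. This remains so if the desired accuracy is weakened to a fixed positive power of $\epsilon$ times a polynomial in $n$.

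The underlying mechanism is the growth of components outside a subspace. It is familiar from semidefinite Lanczos and Arnoldi methods [12, 15] and from projected conjugate gradients [6]. Our main tool is a closed formula for its effect on $B_k$, a special case of which is the double commutation formula for Jacobi matrices [5]. Bidiagonal inputs with starting vector $e_1$ are used as in [14]. Prescribed Ritz values are known for the Arnoldi method [2], but there the matrix is chosen to fit them. Here the pair is fixed and only the error varies.

Section 2 sets up the model and Section 3 derives the formula. Sections 4 and 5 contain the lower bounds, Section 6 gives an example, and Section 7 concludes. Norms are 2-norms, $\sigma_1(\cdot)$ is the largest singular value, $e_i$ is a coordinate vector, and $(x;y)$ is a stacked vector.

## 2 The JBD process and its finite precision model

Put $\Pi=QQ^T$ and $E=(I_m,0_{m\times p})$. From a unit vector $u_1$ and $v_0=0$, the exact process computes orthonormal vectors $u_i\in\mathbb R^m$ and $v_i\in\mathbb R^{m+p}$ by

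$$\alpha_iv_i=\Pi E^Tu_i-\beta_iv_{i-1},\qquad \beta_{i+1}u_{i+1}=Ev_i-\alpha_iu_i. \tag{2.1}$$

We assume $\alpha_i,\beta_{i+1}>0$ for $i\le k$. Our $v_i$ is $\tilde v_i$ in [7]. A third recurrence produces an upper bidiagonal matrix for $L$. It does not feed back into (2.1), so we omit it.

Convergence is judged by Zha's residual estimate

$$\varrho_k=\alpha_{k+1}\beta_{k+1}|e_k^Tw|,$$

evaluated with the computed quantities. Here $w$ is the unit right singular vector for the largest Ritz value.

Computed quantities carry primes. We write $\mathcal U_i=\operatorname{span}(u_1',\dots,u_i')$ and $\mathcal V_i=\operatorname{span}(v_1',\dots,v_i')$.

**Definition 2.1.** Let $0\le\epsilon,\omega\le1/2$. An *$(\epsilon,\omega)$-run* of $k$ steps consists of unit vectors $u_1'=u_1,u_2',\dots,u_{k+1}'$ and $v_1',\dots,v_k'$, and positive numbers $\alpha_i',\beta_{i+1}'$, with the following properties.

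(1) For $i\le k$ there are errors $f_i,g_i$ of norm at most $\epsilon$ such that

$$\alpha_i'v_i'\in\Pi E^Tu_i'+g_i+\mathcal V_{i-1},\qquad \beta_{i+1}'u_{i+1}'\in Ev_i'+f_i+\mathcal U_i. \tag{2.2}$$

(2) In each of the two sequences, the orthogonal projection of a vector onto the span of its predecessors has norm at most $\omega$. Both Gram matrices are within $1/2$ of the identity in norm.

The bidiagonal matrix of the $\alpha_i'$ and $\beta_{i+1}'$ is denoted by $B_k'$.

Relation (2.2) allows any combination of earlier vectors to be subtracted, so it covers every reorthogonalization strategy. Exact full reorthogonalization has $\omega=0$. The level required in [7] bounds all mutual inner products by $\sqrt{\epsilon/(2k+1)}$. If $k\epsilon\le1/2$, this implies (2) with $\omega=\sqrt\epsilon$.

Unlike the strategy in [7], the definition also permits a correction along the immediate predecessor. On our examples a given strategy therefore either fails to maintain its orthogonality level or is subject to the theorems below.

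## 3 The computed bidiagonal matrix for an arbitrary strategy

The vectors of a run are linearly independent. Hence

$$Xv_i'=Ev_i'+f_i,\qquad Yu_i'=\Pi E^Tu_i'+g_i$$

define linear maps $X$ on $\mathcal V_k$ and $Y$ on $\mathcal U_k$. The condition on the Gram matrices gives

$$\|(X-E)|_{\mathcal V_i}\|\le\sqrt{2i}\,\epsilon,\qquad \|(Y-\Pi E^T)|_{\mathcal U_i}\|\le\sqrt{2i}\,\epsilon. \tag{3.1}$$

We define *shadow vectors* by using these maps with the exact coefficients. Starting from $\bar u_1=u_1$ and $\bar v_0=0$, let

$$\alpha_i\bar v_i=Y\bar u_i-\beta_i\bar v_{i-1},\qquad \beta_{i+1}\bar u_{i+1}=X\bar v_i-\alpha_i\bar u_i. \tag{3.2}$$

Put $\pi_i=\operatorname{dist}(\bar u_i,\mathcal U_{i-1})$ and $d_i=\operatorname{dist}(\bar v_i,\mathcal V_{i-1})$. As in Simon's analysis [13], the orthogonality level enters only to second order.

**Lemma 3.1.** *The vector $\bar u_i$ is a positive multiple of $u_i'$ modulo $\mathcal U_{i-1}$, and $\bar v_i$ is a positive multiple of $v_i'$ modulo $\mathcal V_{i-1}$. Up to factors in $[(1-\omega^2)^{1/2},(1-\omega^2)^{-1/2}]$,*

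$$\alpha_i'=\alpha_i\,\frac{d_i}{\pi_i},\qquad \beta_{i+1}'=\beta_{i+1}\,\frac{\pi_{i+1}}{d_i}. \tag{3.3}$$

*Proof.* By (2.2), $Y\mathcal U_i\subseteq\mathcal V_i$ and $X\mathcal V_i\subseteq\mathcal U_{i+1}$. Induction in (3.2) gives $\bar u_i\in\mu_iu_i'+\mathcal U_{i-1}$ and $\bar v_i\in\tau_iv_i'+\mathcal V_{i-1}$, where

$$\mu_1=1,\qquad \tau_i=\mu_i\alpha_i'/\alpha_i,\qquad \mu_{i+1}=\tau_i\beta_{i+1}'/\beta_{i+1}.$$

The ratios $\pi_i/\mu_i=\operatorname{dist}(u_i',\mathcal U_{i-1})$ and $d_i/\tau_i=\operatorname{dist}(v_i',\mathcal V_{i-1})$ lie in $[(1-\omega^2)^{1/2},1]$. This proves (3.3). ∎

For one class of errors, (3.2) can be solved exactly. Fix $l\le k$ and a vector $z$ with $Ez=0$ and $\|z\|\le\epsilon$. A *$z$-run* is a run whose errors are

$$f_i=0,\qquad g_i=(u_l^Tu_i')\,z.$$

These errors can be imposed on any strategy as it proceeds.

Let $a_i=v_i^Tz$, and let $(x_1,\dots,x_k)$ be row $l$ of $\underline B_k^{-1}$. Thus $x_i=0$ for $i<l$, $x_l=1/\alpha_l$, and $x_i=-\beta_ix_{i-1}/\alpha_i$ for $i>l$. Write $a^{(i)}$ and $x^{(i)}$ for the vectors of the first $i$ terms. Put $D_0=1$ and

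$$D_i=\big(1+a^{(i)T}x^{(i)}\big)^2+\big(\|z\|^2-\|a^{(i)}\|^2\big)\|x^{(i)}\|^2. \tag{3.4}$$

**Theorem 3.1.** *All $D_i$ are positive. Let $B_k(z)$ be the lower bidiagonal matrix with entries*

$$\alpha_i\sqrt{D_i/D_{i-1}},\qquad \beta_{i+1}\sqrt{D_{i-1}/D_i}.$$

*Every $z$-run satisfies $\|B_k'-B_k(z)\|\le2\omega^2$. A $z$-run with $\omega=0$ exists. It has $u_i'=u_i$, and its only error is $g_l=z$.*

*Proof.* Here $X=E$ and $Y=\Pi E^T+zu_l^T$. Since $Ez=0$, substitution shows that (3.2) is solved by

$$\bar u_i=u_i,\qquad \bar v_i=v_i+x_iz.$$

The vectors $E\bar v_i=\alpha_iu_i+\beta_{i+1}u_{i+1}$ are independent, and hence so are the $\bar v_i$. Orthonormalizing them gives the run with $\omega=0$.

Fix $i$, drop the superscripts, and put $V=(v_1,\dots,v_i)$, $z_\perp=z-Va$ and $S=I+ax^T$. Then $(\bar v_1,\dots,\bar v_i)=VS+z_\perp x^T$ has Gram matrix $S^TS+\|z_\perp\|^2xx^T$. We have $\det S=1+a^Tx$ and $S^Tx=(1+a^Tx)x$. For invertible $S$, the Gram determinant is therefore

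$$(\det S)^2\big(1+\|z_\perp\|^2\|S^{-T}x\|^2\big)=D_i.$$

By continuity it equals $D_i$ for singular $S$ as well. Hence $D_i>0$, $d_i^2=D_i/D_{i-1}$ and $\pi_i=1$.

By Lemma 3.1, the entries of $B_k(z)$ are the coefficients of the run with $\omega=0$, so they are at most $1+\epsilon\le3/2$. The factors in that lemma differ from 1 by at most $2\omega^2/3$. The bound follows because the norm of a bidiagonal matrix is at most twice the largest modulus of an entry. ∎

**Remark 3.1.** If all $a_i$ vanish, (3.4) reduces to the factor in the double commutation method [5]. Our lower bounds come from the additional term $a^Tx$.

## 4 Lower bounds for well conditioned pairs

Let $0<\rho\le1/4$, $\nu=(2+2\rho^2)^{-1/2}$ and $h=\nu^2\rho$. Define $A,L\in\mathbb R^{(n+1)\times n}$ by

$$\begin{aligned}Ae_1&=\alpha_1e_1+\beta_2e_2,& Le_1&=\gamma e_1-\rho\beta_2e_2,\\ Ae_i&=\nu(\rho e_i+e_{i+1}),& Le_i&=\nu(e_i-\rho e_{i+1})\qquad(i\ge2),\end{aligned} \tag{4.1}$$

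where $\gamma=(1-\alpha_1^2-(1+\rho^2)\beta_2^2)^{1/2}$. The stacked matrix has orthonormal columns, so it equals $Q$.

We start from $u_1=e_1$. The exact process then has $u_i=e_i$ and $v_i=Qe_i$, and $B_k$ is the leading block of $A$. In particular, $\alpha_i=\nu\rho$ and $\beta_{i+1}=\nu$ for $i\ge2$. Write $A^TA=\frac12I+hJ$, and let $A_\infty$ be the operator on $\ell^2$ given by (4.1). We use two choices of the first column.

*The flat pair* has $\alpha_1=\beta_2=1/2$. The matrix $J$ is tridiagonal with zero diagonal and off-diagonal entries in $(0,1]$, so $\|J\|\le2$. Since $\frac12\pm2h=\nu^2(1\pm\rho)^2$, all singular values of $A$ and $L$ lie in $[\nu(1-\rho),\nu(1+\rho)]$.

*The spiked pair* with parameter $\theta\in(0,2)$ has

$$r=\rho^{\theta/2},\qquad \alpha_1=\nu(\rho^2+\rho/r)^{1/2},\qquad \beta_2=\nu.$$

Then $\gamma^2=\nu^2(1-\rho/r)>0$. The matrix $J$ has off-diagonal entries 1, and its only nonzero diagonal entry is $J_{11}=1/r$. Thus $A_\infty^TA_\infty$ has the eigenvalue and unit eigenvector

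$$\lambda_*=\tfrac12+h(r+1/r)<1,\qquad w_i=(1-r^2)^{1/2}r^{i-1}.$$

Since $J$ is a rank-one modification of a matrix of norm at most 2, the remaining spectrum is at most $\frac12+2h$. Truncating $w$ in the Rayleigh quotient gives $0\le\lambda_*-c_1^2=O(r^{2n})$.

For both pairs, with $\theta$ fixed in the second case, the condition numbers of $A$ and $L$ tend to 1 as $\rho\to0$, uniformly in $n$.

We need two lemmas. The first describes the effect of one error.

**Lemma 4.1.** *For either pair let $l=1$, $4\le j<n$ and $z=(0;\zeta e_j)$. Put $t=-\nu\zeta x_j$ and $N_i=\zeta^2\|x^{(i)}\|^2$. Then $|\zeta|=|t|(\alpha_1/\beta_2)\rho^{j-1}$, and*

$$D_i=\begin{cases}1+N_i,& i\le j-2,\\ (1-\rho^2t)^2+(1-\nu^2\rho^2)N_i,& i=j-1,\\ (1-(1+\rho^2)t)^2+N_i/2,& i\ge j.\end{cases} \tag{4.2}$$

*These formulas define an infinite bidiagonal matrix $B(z)$ with leading blocks $B_k(z)$. It satisfies*

$$T:=B(z)B(z)^T=A_\infty A_\infty^T+\operatorname{diag}(\delta_i),$$

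*where $\delta_1=\zeta^2$,*

$$\delta_i=\nu^2\,\frac{\rho^2(D_i-D_{i-1})-(D_{i-1}-D_{i-2})}{D_{i-1}}\qquad(i=j-1,j,j+1), \tag{4.3}$$

*and all other $\delta_i$ vanish.*

*Proof.* We have $x_2=-\beta_2/(\alpha_1\nu\rho)$ and $x_i=-x_{i-1}/\rho$ for $i\ge3$, which gives $|\zeta|$. The only nonzero $a_i$ are $a_{j-1}=-\nu\rho\zeta$ and $a_j=\nu\zeta$. They satisfy $a_{j-1}x_{j-1}=-\rho^2t$, $a_jx_j=-t$ and $a_{j-1}^2+a_j^2=\zeta^2/2$. This proves (4.2).

The off-diagonal entries $\alpha_i\beta_{i+1}$ of $T$ do not depend on $z$. On the diagonal, $\delta_1=\alpha_1^2(D_1-1)=\zeta^2$, and for $i\ge2$,

$$D_{i-1}\delta_i=\alpha_i^2(D_i-D_{i-1})-\beta_i^2(D_{i-1}-D_{i-2}).$$

For $i\le j-2$ and for $i\ge j+2$, the right side is a multiple of $\alpha_i^2x_i^2-\beta_i^2x_{i-1}^2=0$. ∎

The second lemma concerns arbitrary errors. Let $y_0$ be a unit vector spanning the null space of $A^T$, and put $Z=I-QA^\dagger E$. Decompose the shadow vectors as

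$$\bar v_i=v_i+Q\varphi_i+z_i,\qquad \bar u_i=u_i+A\psi_i+\eta_iy_0, \tag{4.4}$$

where $\varphi_i=A^\dagger E(\bar v_i-v_i)$ and $z_i=Z(\bar v_i-v_i)$.

**Lemma 4.2.** *Consider either pair, with $r=1$ for the flat pair. There is $c_0>0$ such that every $(\epsilon,\omega)$-run of $k$ steps with $\epsilon\rho^{1-k}\le c_0$ satisfies, for $i\le k$:*

*(a) $\varphi_i$ and $\psi_{i+1}$ are $O(i^3r^{-i}\epsilon/\rho)$;*

*(b) $z_i$, $\eta_{i+1}$, $\bar v_i-v_i$ and $\bar u_{i+1}-u_{i+1}$ are $O(\epsilon\rho^{1-i})$;*

*(c) $(-\rho)^{i-2}z_i=z_2+O(\epsilon)$ if $i\ge2$;*

*(d) $|\alpha_i'-\alpha_i|+|\beta_{i+1}'-\beta_{i+1}|=O(\epsilon\rho^{1-i}+\omega^2)$.*

*For the flat pair, $c_0$ and the implied constants are absolute. For the spiked pair they depend only on $\rho$ and $\theta$.*

The proof is in Appendix A. We now show that the limit of the largest Ritz value can be prescribed.

**Theorem 4.1.** *Consider the flat pair. Let $4\le j<n$ and $\rho^{j-1}\le2\epsilon$. Choose any $\tau\in(\nu(1+\rho),1]$, and define $q\in(0,1)$ by $\tau^2=\frac12+h(q+1/q)$. Then there is $z=(0;\zeta e_j)$ with $|\zeta|\le\epsilon$ such that every $z$-run with $l=1$ satisfies*

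$$|\sigma_1(B_k')-\tau|\le q^{2(k-j)-1}+2\omega^2\qquad(j<k\le n).$$

*If $\omega=0$ and $j<k<n$, the computed residual estimate satisfies $\varrho_k^2\le hq^{2(k-j)-1}$.*

*Proof.* For $0\le t\le1/2$, Lemma 4.1 gives $|\zeta|\le\epsilon$, and $\|T\|$ is continuous in $t$. At $t=0$ we have $\|T\|\le\nu^2(1+\rho)^2<\tau^2$.

Now take $t=1/2$. Then $\zeta^2x_j^2=(1+\rho^2)/2$. Since $x_1^2\le2\rho^2x_2^2$, a geometric sum gives $\|x^{(j)}\|^2\le(1+2\rho^2)x_j^2$. From (4.2) and $\rho\le1/4$ we obtain

$$D_{j-1}\ge0.93,\qquad D_j\le0.55,\qquad \rho^2D_{j+1}\ge0.25,\qquad \nu^2\ge0.47.$$

Hence

$$\|T\|\ge T_{j+1,j+1}=\nu^2\,\frac{\rho^2D_{j+1}+D_{j-1}}{D_j}>1.$$

We may therefore fix $t\in(0,1/2)$ with $\|T\|=\tau^2$.

The matrix $T$ differs in finitely many entries from the Jacobi matrix with diagonal $\frac12$ and off-diagonal $h$. Its essential spectrum is thus $[\frac12-2h,\frac12+2h]$, and $\tau^2$ is an eigenvalue. Let $y\in\ell^2$ be an eigenvector. Rows $j+2,j+3,\dots$ force $y_i=y_{j+1}q^{i-j-1}$ for $i\ge j+1$, and $y_{j+1}\ne0$ because $T$ is unreduced.

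The leading $k\times k$ block of $T$ is a principal submatrix of $B_k(z)B_k(z)^T$. Taking the Rayleigh quotient of $(y_1,\dots,y_k)$ gives

$$0\le\tau^2-\sigma_1(B_k(z))^2\le\frac{hy_ky_{k+1}}{y_1^2+\dots+y_k^2}\le hq^{2(k-j)-1}. \tag{4.5}$$

Since $h\le\tau$, Theorem 3.1 yields the first claim.

For the second, let $M=\tau^2I-B(z)^TB(z)$, so that $0\preceq M\preceq I$. Extend the leading right singular vector $w$ of $B_k(z)$ by zeros. The Cauchy–Schwarz inequality for $M$ gives

$$\varrho_k^2=(e_{k+1}^TMw)^2\le w^TMw=\tau^2-\sigma_1(B_k(z))^2,$$

and (4.5) applies. ∎

With the least admissible $j$, the failure occurs as early as it can, up to an additive constant. Indeed, Lemma 4.2(d) gives $\|B_k'-B_k\|=O(\epsilon\rho^{1-k}+\omega^2)$ as long as $\epsilon\rho^{1-k}\le c_0$.

**Remark 4.1.** A starting vector within $\epsilon$ of the range of $A$ does not prevent the failure. Take $l\ge4$ with $\rho^{l-1}\le\epsilon$, and $n\ge2l$. Let $A$ be lower bidiagonal with

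$$(\alpha_i,\beta_{i+1})=(\nu,\nu\rho),\quad(\tfrac12,\tfrac12),\quad(\nu\rho,\nu)\qquad\text{for } i<l,\quad i=l,\quad i>l,$$

respectively. Keep the columns $i>l$ of $L$. Put $\gamma_{l+1}=\nu$, and for $i=l,\dots,1$ set

$$Le_i=\gamma_ie_i-(\alpha_{i+1}\beta_{i+1}/\gamma_{i+1})e_{i+1},\qquad \|Le_i\|^2=\tfrac12.$$

This is possible with $\gamma_i\ge\nu$ because $\alpha_{i+1}\beta_{i+1}\le h$. Again the stacked matrix has orthonormal columns and $\|J\|\le2$.

The first entry of $y_0$ now has modulus at most $\rho^{l-1}$, so $e_1$ is within $\epsilon$ of the range of $A$. Commit the error at step $l$ and take $j=2l-1$. The numbers $x_i$ and $D_i$ are those of the flat pair with indices shifted by $l-1$, and the proof of Theorem 4.1 applies unchanged.

Next we ask how accurately a true, well separated value can be computed if the best step may be chosen afterwards.

**Theorem 4.2.** *Consider the spiked pair with $\theta\ne1$. There are positive constants $c,C,\epsilon_0$, depending only on $\rho$ and $\theta$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $\omega\le\sqrt\epsilon$. Let $j$ be the least integer with $\rho^{j-1}\le\epsilon$, and let $n\ge2j$.*

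*(1) Every $(\epsilon,\omega)$-run of at least $j$ steps has a step $k\le j$ with*

$$|\sigma_1(B_k')-c_1|\le C\epsilon^{\min(\theta,1)}.$$

*(2) If $\theta<1$, there is $z=(0;\zeta e_j)$ with $|\zeta|\le\epsilon$ such that every $z$-run with $l=1$ satisfies*

$$\sigma_1(B_k')\le c_1-c\,\epsilon^\theta\qquad\text{for all } k\le n.$$

*Proof.* Let $g=\lambda_*-\frac12-2h>0$. Let $H$ be either $A_\infty^TA_\infty$ or $A_\infty A_\infty^T$, and let $y$ be its unit eigenvector for $\lambda_*$. For symmetric $\Delta$ with $\|\Delta\|\le g/4$, we have the standard bound

$$\lambda_{\max}(H+\Delta)\le\lambda_*+y^T\Delta y+\frac2g\|\Delta y\|^2. \tag{4.6}$$

To see this, take a unit vector whose component orthogonal to $y$ has norm $s$. Its Rayleigh quotient is at most $\lambda_*+y^T\Delta y+2s\|\Delta y\|-gs^2/2$, and maximizing over $s$ gives (4.6).

(1) Let $k$ be the largest integer for which $\epsilon\rho^{1-k}$ is below a sufficiently small constant. Then $k\le j$ and $r^{2k}=O(\epsilon^\theta)$. Let $\Delta$ be $B_k'^TB_k'-B_k^TB_k$, extended by zeros. It is tridiagonal, and by Lemma 4.2(d) its entries in row $i$ are $O(\epsilon\rho^{1-i})$. Thus $\|\Delta\|\le g/4$, and

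$$|w^T\Delta w|+\|\Delta w\|^2=O\Big(\epsilon\sum_{i\le k}\rho^{(\theta-1)i}\Big)=O(\epsilon^{\min(\theta,1)}).$$

The matrix $B_k'^TB_k'$ is the leading block of $A_\infty^TA_\infty+\Delta$. So (4.6) bounds $\sigma_1(B_k')^2$ above by $\lambda_*+O(\epsilon^{\min(\theta,1)})$. The Rayleigh quotient of $(w_1,\dots,w_k)$ bounds it below by $\lambda_*-O(r^{2k}+|w^T\Delta w|)$. Together with $c_1^2=\lambda_*-O(r^{2n})$, this proves (1).

(2) Apply Lemma 4.1 with $|t|\le1/2$. Since $\alpha_1/\beta_2\le2$, we have $|\zeta|\le\epsilon$. For $i\le j+1$ we have $N_i=O(t^2)$ uniformly in $j$. Hence (4.2) and (4.3) give

$$\delta_{j-1}=-2\nu^2\rho^4t+O(t^2),\qquad \delta_j=O(t^2),\qquad \delta_{j+1}=2\nu^2t+O(t^2).$$

The unit eigenvector $y=A_\infty w/\sqrt{\lambda_*}$ of $A_\infty A_\infty^T$ satisfies $y_i=y_2r^{i-2}$ for $i\ge2$, with $y_2>0$. For small $|t|$ and $\epsilon$, (4.6) with $\Delta=\operatorname{diag}(\delta_i)$ yields

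$$\|T\|\le\lambda_*+y_{j+1}^2\big[2\nu^2(1-\rho^4/r^4)\,t+O(t^2)\big]+O(\epsilon^2).$$

Since $r>\rho$, we can fix a small negative $t$, independent of $\epsilon$, for which the bracket is below a negative constant. Also $y_{j+1}^2$ is of order $r^{2j}$, and hence of order $\epsilon^\theta$. So there is $c'>0$ with

$$\sigma_1(B_k(z))^2\le\|T\|\le\lambda_*-c'\epsilon^\theta\qquad\text{for all } k.$$

Finally, $c_1^2=\lambda_*-O(\epsilon^{2\theta})$ because $n\ge2j$, and $\|B_k'-B_k(z)\|\le2\epsilon$. Both corrections are $o(\epsilon^\theta)$. ∎

For $\theta>1$ the order $\epsilon$ in (1) is also optimal. The errors $f_i=-\epsilon Ev_i'$ and $g_i=-\epsilon\Pi E^Tu_i'$, with $\omega=0$, give $B_k'=(1-\epsilon)B_k$.

The exponent compares two rates. In exact arithmetic the error of the Ritz value decays like $\rho^{\theta k}$, while $\|\underline B_k^{-1}\|$ grows like $\rho^{-k}$. In the worst case the process attains only the accuracy it has reached when $\|\underline B_k^{-1}\|$ becomes of order $1/\epsilon$.

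## 5 Spurious values in floating-point arithmetic

So far we have chosen the errors. We now show that the floating-point grid can force harmful ones. We use binary arithmetic with unit roundoff $\mathbf u$ and ignore overflow and underflow.

**Definition 5.1.** A *floating-point run with constant $K\ge1$* is a $(K\mathbf u,\sqrt{K\mathbf u})$-run for which there are floating-point vectors $q_1,q_2$ and a real number $\xi$ with

$$\|q_1-\Pi E^Tu_2'\|\le K\mathbf u,\qquad \|q_2-\beta_2'v_1'\|\le K\mathbf u,$$

$$\|\alpha_2'v_2'-(q_1-q_2)+\xi v_1'\|\le K\mathbf u\,\|q_1-q_2\|. \tag{5.1}$$

This describes the ordinary evaluation of $v_2'$. The projection and the product are rounded and then subtracted, and the difference is possibly reorthogonalized and then normalized. The vectors of the run are the stored vectors scaled to exact unit length. Any least squares solver that delivers the stated accuracy is allowed. Fusing the product with the subtraction is not covered.

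**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $K\ge1$ and $\mathbf u\le(c/K)^6$. Then there is an integer $j\le\log_2(1/\mathbf u)-1$ and, for each $n>j$, a pair of $(n+1)\times n$ floating-point matrices such that:*

*(1) $A$, $L$ and the stacked matrix have condition numbers at most 2;*

*(2) for every floating-point run with constant $K$ that starts from $e_1$ and has $k>j$ steps, $B_k'$ has a singular value $\sigma\in[1/2,1]$ with $\min_i|\sigma-c_i|\ge c/K$.*

*Proof.* Let $\kappa>0$ be a sufficiently small absolute constant. All implied constants below are absolute and independent of $\kappa$.

*Step 1: the pair.* Put $\rho_0=\kappa^2/K$ and assume $\mathbf u\le\rho_0^6$. Let $j$ be the largest integer for which

$$\rho:=(K\mathbf u/\kappa)^{1/(j-1)}\le\rho_0.$$

Then $j\ge6$. Since $4^{1-j}\ge\rho^{j-1}\ge\mathbf u$, we also have $j+1\le\log_2(1/\mathbf u)$. We will use

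$$K\mathbf u=\kappa\rho^{j-1},\qquad K\rho\le\kappa^2,\qquad j^4K\mathbf u/\rho=O(\rho). \tag{5.2}$$

Take the flat pair with this $\rho$. Put $\ell=(e_1-e_j)/\sqrt2$ and $\vartheta=\arcsin\big(\mathbf u/(8\sqrt2\,h)\big)$. Define orthogonal matrices $W_A$ and $W_L$ by

$$W_Ae_2=\frac{e_2+e_{j+1}}{\sqrt2},\qquad W_Ae_{j+1}=\frac{e_2-e_{j+1}}{\sqrt2},$$

$$W_Le_1=\frac{e_1+e_j}{\sqrt2},\qquad W_Le_2=\sin\vartheta\,\ell+\cos\vartheta\,e_2,\qquad W_Le_j=\cos\vartheta\,\ell-\sin\vartheta\,e_2,$$

with all other coordinate vectors fixed. Let $W=\operatorname{diag}(W_A,W_L)$. The pair of the theorem is obtained by rounding the entries of $WQ$.

Each row and column of $WQ$ has a bounded number of nonzero entries. Rounding therefore changes this matrix, its range projector and the $c_i^2$ by $O(\mathbf u)$. This proves (1) and shows that $c_i^2=\frac12+O(\rho)$.

Multiply the $u_i'$ by $W_A^T$, and multiply the $v_i'$, $q_1$ and $q_2$ by $W^T$. We obtain a run for the flat pair with the same $B_k'$, with $\epsilon=O(K\mathbf u)$ and $\omega\le\rho^2$. In these coordinates $Wq_1$ and $Wq_2$ are floating-point vectors. By (5.2), Lemma 4.2 applies to the first $j$ steps.

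*Step 2: an error that cannot be avoided.* Lemmas 3.1 and 4.2 and the bound $\omega\le\rho^2$ give

$$v_1'=v_1+O(\epsilon),\qquad u_2'=u_2+O(\rho^2),\qquad \bar v_2=(1+O(\rho^2))v_2'+O(\rho^2)v_1'.$$

They also give $\alpha_2'=\nu\rho+O(\rho^4)$ and $\beta_2'=\frac12+O(\rho^4)$. Consequently

$$q_1,q_2=\tfrac12v_1+O(\rho),\qquad q_1-q_2=\nu\rho\,v_2+O(\rho^2). \tag{5.3}$$

Let $\chi=(-e_{j+1};e_j)$, which is orthogonal to $v_1$ and $v_2$. Since $\vartheta^2=O(\mathbf u)$,

$$W\chi=\chi_0-\sin\vartheta\,(0;e_2)+O(\mathbf u),\qquad \chi_0=(e_{j+1}-e_2;\,e_1-e_j)/\sqrt2.$$

By (5.3), $(0;e_2)^TW(q_1-q_2)=h+O(\rho^2)$. Hence

$$\chi^T(q_1-q_2)=\chi_0^T(Wq_1-Wq_2)-\frac{\mathbf u}{8\sqrt2}+O(\rho\mathbf u).$$

Again by (5.3), the four entries of $Wq_1$ and of $Wq_2$ selected by $\chi_0$ are within $O(\rho)$ of $1/(4\sqrt2)$ or $1/4$. They exceed $1/8$, so they are integer multiples of $\mathbf u/4$. The first term on the right is thus an integer multiple of $\mathbf u/(4\sqrt2)$. Whichever multiple it is,

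$$|\chi^T(q_1-q_2)|\ge\frac{\mathbf u}{8\sqrt2}-O(\rho\mathbf u).$$

Taking norms in (5.1) shows that $\xi=O(\rho)$. Since $\chi^Tv_1'=O(K\mathbf u)$, it follows that $\alpha_2'\chi^Tv_2'=\chi^T(q_1-q_2)+O(\rho K\mathbf u)$. Using $K\rho\le\kappa^2$, we conclude that

$$\nu|\chi^T\bar v_2|\ge\frac{\mathbf u}{12\rho}. \tag{5.4}$$

*Step 3: amplification.* Since $(A^TA)^{-1}=2I+O(\rho)$,

$$Z^Tv_j=v_j-2E^TAe_j+O(\rho)=\nu\chi+O(\rho).$$

As $\bar v_2-v_2=O(\epsilon/\rho)$, this gives $v_j^Tz_2=\nu\chi^T\bar v_2+O(K\mathbf u)$.

Put $a=v_j^Tz_j$. Lemma 4.2(c), (5.2) and (5.4) yield $\rho^{j-2}|a|\ge\mathbf u/(15\rho)$. Together with Lemma 4.2(b), we get

$$|a|\ge\frac{\kappa}{15K},\qquad \|z_j\|=O(\kappa). \tag{5.5}$$

*Step 4: the left vectors.* For $i\ge2$, entry $i$ of $y_0$ has modulus at most $\rho^{i-2}$, and $\eta_i=O(\epsilon\rho^{2-i})$ for $i\le j+1$. So the part of $\eta_iy_0$ in rows $i,i+1,\dots$ is $O(\epsilon)$. By (4.4), Lemma 4.2(a) and (5.2),

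$$(\bar u_1,\dots,\bar u_{j+1})=(e_1,\dots,e_{j+1})S+O(\rho),$$

where $S$ is unit upper triangular and $\|S-I\|=O(\kappa)$. Multiplication by $S^{-1}$ on the right changes neither the nested spans nor the distances $\pi_i$. Therefore

$$\pi_j,\ \pi_{j+1}=1+O(\rho),\qquad \operatorname{dist}(e_{j+1},\mathcal U_{j+1})=O(\rho). \tag{5.6}$$

*Step 5: column $j+1$ of $B_k'B_k'^T$.* Let $a_\perp$ be the distance from $z_j$ to $\operatorname{span}(v_1,\dots,v_j)$, and put $D=(1+a)^2+a_\perp^2=1+O(\kappa)$. Lemma 4.2 gives

$$(\bar v_1,\dots,\bar v_j)=(v_1,\dots,v_{j-1},v_j+z_j)+O(\rho).$$

The singular values of these matrices are $1+O(\kappa)$. Hence

$$d_j^2=D+O(\rho),\qquad \operatorname{dist}(v_j,\mathcal V_j)^2=a_\perp^2/D+O(\rho).$$

Since $A^Ty_0=0$, (3.1) and (4.4) give

$$Y\bar u_{j+1}=\nu v_j+O(\rho),\qquad XY\bar u_{j+1}=\nu^2e_{j+1}+O(\rho).$$

By (3.2) and (5.6),

$$\alpha_{j+1}d_{j+1}=\operatorname{dist}(Y\bar u_{j+1},\mathcal V_j),\qquad h\pi_{j+2}=\operatorname{dist}(XY\bar u_{j+1},\mathcal U_{j+1})=O(\rho).$$

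Now apply (3.3). The two off-diagonal entries in column $j+1$ of $B_k'B_k'^T$ are $\alpha_j'\beta_{j+1}'$ and $\alpha_{j+1}'\beta_{j+2}'$, and both are $O(\rho)$. The diagonal entry is

$$\alpha_{j+1}'^2+\beta_{j+1}'^2=\frac{a_\perp^2+1}{2D}+O(\rho)=\frac12-\frac{a(2+a)}{2D}+O(\rho).$$

The symmetric matrix $B_k'B_k'^T$ therefore has an eigenvalue $\lambda$ within $O(\rho)$ of this number. By (5.5) and $\rho\le\kappa^2/K$, we have $\lambda=\frac12+O(\kappa)$ and $|\lambda-c_i^2|\ge\kappa/(40K)$ for all $i$.

Thus $\sigma=\sqrt\lambda$ is a singular value of $B_k'$ in $[1/2,1]$, at distance at least $\kappa/(80K)$ from every $c_i$. Taking $\kappa\le1/80$ and $c=\kappa^2$ completes the proof. ∎

Suppose that the constant $K$ of an implementation is bounded by a polynomial in the dimension on well conditioned pairs. Choose $K$ for dimension $\log_2(1/\mathbf u)$ and take $n=j+1$. For all sufficiently small $\mathbf u$, the distance of the spurious value from the spectrum is then at least the reciprocal of a polynomial in the number of digits.

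## 6 A numerical example

The numbers in this section are evaluated from the formulas above and are not the output of an experiment.

Take the flat pair with $\rho=1/16$ and $n=29$. Both matrices have condition number at most $17/15$, and all generalized singular values lie in $[15/17,17/15]$. The exact coefficients are $\alpha_i\approx0.044$ and $\beta_{i+1}\approx0.706$ for $i\ge2$.

Add $\zeta=2^{-53}$ to entry 14 of the lower block of the first projection, and perform everything else exactly with full reorthogonalization. This is Lemma 4.1 with $j=14$ and $t=1/2$, and it gives the following coefficients.

| $i$ | 13 | 14 | 15 | 16 | 17 |
|---|---|---|---|---|---|
| $\alpha_i'$ | 0.044 | 0.031 | 0.502 | 0.704 | 0.706 |
| $\beta_{i+1}'$ | 0.706 | 0.997 | 0.062 | 0.044 | 0.044 |

No coefficient is negligible, and both bases are exactly orthonormal. Yet for $k\ge15$, row 15 of $B_k'$ has norm greater than $1.11$, whereas every $c_i$ is below $0.75$.

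For $\tau=1$ we have $q=\rho$. Theorem 4.1 then provides a smaller $\zeta$ for which $|\sigma_1(B_{28}')-1|\le2^{-108}$ and $\varrho_{28}\le2^{-56}$. The residual estimate thus reports convergence to an infinite generalized singular value.

## 7 Conclusion

For well conditioned tall pairs, neither semiorthogonality nor full orthogonality guarantees accurate Ritz values from $B_k$. Worst-case errors can prescribe a spurious limit, or restrict the accuracy of a true value to order $\epsilon^\theta$ for any $\theta\in(0,1)$. On suitable data, floating-point arithmetic itself forces a spurious value. The hypothesis on $\underline B_k^{-1}$ in [7] therefore reflects a real limitation of the algorithm.

The results concern the recurrence (2.1) with Ritz values taken from $B_k$. They do not cover variants that project the vectors again or retain the reorthogonalization coefficients. They do not apply to a well conditioned square $Q_A$, for which $\|\underline B_k^{-1}\|\le\|Q_A^{-1}\|$ in exact arithmetic. We have not made the constant in Theorem 5.1 explicit, so that theorem makes no claim about a particular format such as IEEE double precision.

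## Appendix A: Proof of Lemma 4.2

Put $\bar g_i=(Y-\Pi E^T)\bar u_i$ and $\bar f_i=(X-E)\bar v_i$. We estimate the shadow vectors in the order $\bar u_1,\bar v_1,\bar u_2,\bar v_2,\dots$, assuming inductively that all earlier ones have norm at most 2. By (3.1), every $\bar f_i$ and $\bar g_i$ that enters an estimate is then $O(\sqrt i\,\epsilon)$.

We have $\Pi E^T=QA^T$, $EQ=A$, $ZQ=0$, $\|A^\dagger\|\le2$ and $\|Z\|\le3$. Subtract (2.1) from (3.2). Apply $Z$ and $A^\dagger E$ to the first equation, and $A^\dagger$ and $y_0^T$ to the second. This gives

$$\alpha_iz_i=-\beta_iz_{i-1}+Z\bar g_i, \tag{A.1}$$

$$\alpha_i\varphi_i=A^TA\psi_i-\beta_i\varphi_{i-1}+A^\dagger E\bar g_i, \tag{A.2}$$

$$\beta_{i+1}\psi_{i+1}=\varphi_i-\alpha_i\psi_i+A^\dagger\bar f_i, \tag{A.3}$$

$$\beta_{i+1}\eta_{i+1}=y_0^TEz_i-\alpha_i\eta_i+y_0^T\bar f_i. \tag{A.4}$$

The initial values $z_0,\varphi_0,\psi_1,\eta_1$ vanish. Hence $z_1,\varphi_1,\psi_2,\eta_2$ are $O(\epsilon)$, and $z_2,\varphi_2$ are $O(\epsilon/\rho)$.

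For $i\ge3$, (A.1) reads

$$(-\rho)^{i-2}z_i=(-\rho)^{i-3}z_{i-1}+O(\rho^{i-3}\sqrt i\,\epsilon).$$

Summation proves (c) and the bound for $z_i$ in (b). For $i\ge2$, (A.4) gives $|\eta_{i+1}|\le\rho|\eta_i|+O(\epsilon\rho^{1-i})$, which proves the bound for $\eta_{i+1}$.

Multiply (A.3) by $A^TA$ and eliminate $\psi_i$ and $\psi_{i+1}$ by (A.2). For $i\ge2$ this yields

$$h\varphi_{i+1}=hJ\varphi_i-\alpha_i\beta_i\varphi_{i-1}+O(\sqrt i\,\epsilon).$$

Here $\alpha_i\beta_i=h$ for $i\ge3$. For $i=2$ the difference is absorbed in the error term, because $\varphi_1=O(\epsilon)$. Thus

$$\varphi_{i+1}=J\varphi_i-\varphi_{i-1}+O(\sqrt i\,\epsilon/\rho)\qquad(i\ge2).$$

The solution operators of this recurrence are the Chebyshev polynomials of the second kind evaluated at $J/2$. Since $J$ is symmetric and $\|J\|\le r+1/r$, the one of degree $s$ has norm at most $(s+1)r^{-s}$. Summing over the error terms gives $\varphi_i=O(i^3r^{-i}\epsilon/\rho)$. For $i\ge2$, (A.3) gives

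$$\|\psi_{i+1}\|\le\rho\|\psi_i\|+O(\|\varphi_i\|+\sqrt i\,\epsilon),$$

which completes (a).

For $i\ge2$ we have $i^3r^{-i}/\rho=O(\rho^{1-i})$, because $\rho/r<1$. The constant is absolute when $r=1$. Together with the initial estimates and (4.4), this completes (b). None of the constants depends on $i$ or $c_0$. For small $c_0$ the new shadow vector therefore has norm at most 2, which closes the induction.

Finally, (b) and a geometric sum show that $(\bar v_1,\dots,\bar v_i)$ and $(\bar u_1,\dots,\bar u_{i+1})$ are within $O(\epsilon\rho^{1-i})$ of matrices with orthonormal columns. The distance of a column from the span of its predecessors lies between the extreme singular values. Hence $d_i$, $\pi_i$ and $\pi_{i+1}$ are $1+O(\epsilon\rho^{1-i})$, and Lemma 3.1 gives (d). ∎
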